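# Identifying Unconnected Drivers in Leading Cruise Control: Number, Order, and Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Leading Cruise Control (LCC), a connected and autonomous vehicle (CAV) steers the human-driven vehicles behind it, most of which transmit nothing. Their states can be recovered from one velocity signal if a linear model of every driver is given. This paper shows that the model need not be given. We consider a deterministic single-lane chain of unknown length, with unknown smooth car-following laws and unknown reaction times that are all zero or all positive. Under two explicit nondegeneracy conditions at one stable equilibrium, the exact response of the last vehicle determines the number and order of the drivers, their reaction times, all hidden velocities and spacing errors, and each law on the states visited. The conditions hold generically. They also hold for every heterogeneous optimal velocity chain with cosine range policy, at all stable cruising speeds outside a discrete set. The linearized model cannot determine the order. Finally, for a finite library of string-stable driver types with distinct high-frequency limits, the precision needed to read the order of $n$ drivers from the quadratic drift of the platoon length is $e^{-\Theta(\sqrt n)}$.

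## I. Introduction

Automated vehicles will share the road with human-driven vehicles (HDVs) for a long time. Wang, Zheng, Chen, Xu and Li [1] proposed that a CAV should use its influence on the HDVs behind it, and called this Leading Cruise Control. For identical linearized drivers without pole-zero cancellation, they proved that the followers are controllable, and that the velocity of one follower makes the HDVs ahead of it observable.

These results presuppose a model. As [1] points out, an accurate model is hard to obtain, and real drivers differ in behavior and reaction time. Data-driven LCC [2] avoids modeling by predicting the measured signals directly. Protecting an unconnected follower, however, requires information about its own spacing and velocity, which are not measured.

### A. Identifiability of Hidden Drivers

Suppose the CAV receives the velocity of one connected vehicle somewhere behind it. What can it learn about the vehicles in between?

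In the linearized model, the head-to-tail transfer function is a product of scalar factors. Reordering the drivers changes the hidden trajectories and leaves the data unchanged. The last trajectory is also independent of the order in Newell's simplified model [3], although describing-function analysis indicates that order matters for other nonlinear laws [4].

Wang, Delle Monache and Work [5] established local parameter identifiability for one directly observed follower with a known model structure. Shen *et al.* [6] estimate the number of hidden vehicles by a search over candidates. In systems theory, minimal nonlinear realizations are unique up to a change of coordinates [7], which does not single out the physical states. Boyd and Chua [8] proved that one static nonlinearity between two linear filters is unique up to scalings and delays. For acyclic networks of known topology with static nonlinear edges, Vizuete and Hendrickx [9] showed that nonlinearity helps identification, but that every node must be excited or measured.

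Here each link is a nonlinear differential equation, possibly delayed, containing an unknown function of three variables. The number of links is unknown, and no interior node is accessible.

### B. Contributions

- Under a no-cancellation condition, the ordered linearizations at a single speed and the end-to-end data determine all hidden trajectories. This includes large maneuvers after which the traffic returns to equilibrium (Theorem 1).
- Under one further condition, and with reaction times all zero or all positive, the data also determine the ordered linearizations. The whole chain is then identifiable among chains of any length (Theorem 2, the main result).
- Both conditions hold generically. Outside a discrete set of speeds, they hold for all stable chains of the optimal velocity model (OVM) of [1], and for all undelayed chains of the intelligent driver model (IDM) (Theorem 3).
- For finitely many string-stable types with distinct high-frequency limits, the quadratic drift of the platoon length separates all arrangements of $n$ drivers by $e^{-C\sqrt n}$. The exponent $\sqrt n$ is sharp for this measurement (Theorem 4).

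Section II presents the model. Section III proves identifiability, Section IV studies its dependence on system size, and Section V concludes.

## II. Theoretical Modeling Framework

### A. Nonlinear Dynamics of Individual Vehicles

The CAV is vehicle $0$, and its velocity $v_0$ is the input. For $k=1,\dots,n$,

$$
\dot s_k=v_{k-1}-v_k,\qquad \dot v_k(t+\tau_k)=F_k\big(s_k(t),\dot s_k(t),v_k(t)\big),\tag{1}
$$

where $\tau_k\ge0$. Only $v_n$ is measured. Fix a cruising speed $v^*$. Velocity data cannot detect a translation of the first argument of $F_k$, so $s_k$ denotes the spacing *error*, and $F_k(0,0,v^*)=0$.

Following [1], put

$$
\alpha_{k1}=\partial_sF_k,\qquad \alpha_{k2}=\partial_{\dot s}F_k-\partial_vF_k,\qquad \alpha_{k3}=\partial_{\dot s}F_k .
$$

Let $\zeta_k=\alpha_{k1}/\alpha_{k3}$, and let a star denote the value at equilibrium. Define

$$
\gamma_k(\lambda)=\lambda^2e^{\lambda\tau_k}+\alpha_{k2}^*\lambda+\alpha_{k1}^*,\qquad
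\varphi_k(\lambda)=\alpha_{k3}^*\lambda+\alpha_{k1}^*,\qquad
G_k=\prod_{j\le k}\frac{\varphi_j}{\gamma_j},
$$

with $G_0=1$.

**Definition 1 (Chain).** A *chain* $\Sigma$ is a system (1) in which each $F_k$ is $C^\infty$ on an open set $\Omega_k\ni(0,0,v^*)$, the functions $\alpha_{k1},\alpha_{k2},\alpha_{k3}$ are positive on $\Omega_k$, and all roots of $\gamma_k$ have negative real part.

The last requirement is automatic if $\tau_k=0$. String stability is not assumed.

**Definition 2 (Data).** A *maneuver* is a smooth input $v_0=u$, with $u-v^*$ compactly supported, whose response from equilibrium stays in the sets $\Omega_k$ and converges to equilibrium. A *test set* $\mathcal U$ is a set of maneuvers such that

1. for some $\delta>0$, it contains all maneuvers with $\|u-v^*\|_{C^1}<\delta$;
2. if $u\in\mathcal U$ and $h\in C_c^\infty$, then $u+\varepsilon h\in\mathcal U$ for small $|\varepsilon|$.

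A second chain $\hat\Sigma$, of any length $\hat n$, *reproduces the data* if, for each $u\in\mathcal U$, its response exists for all time and its last vehicle has velocity $v_n$.

We use standard facts on smooth dependence and on small forcing of exponentially stable equilibria [10]. They imply that all small compactly supported perturbations are maneuvers. They also imply that a small ball of maneuvers and the set of all maneuvers are both test sets.

### B. Linearized Dynamics Along a Trajectory

Along a smooth solution of (1), the position variations $y_k$ satisfy

$$
\Gamma_ky_k=\Phi_ky_{k-1},\qquad k=1,\dots,n,\tag{2}
$$

where

$$
\Gamma_ky=\ddot y(t+\tau_k)+\alpha_{k2}(t)\dot y+\alpha_{k1}(t)y,\qquad
\Phi_ky=\alpha_{k3}(t)\dot y+\alpha_{k1}(t)y .
$$

A smooth solution $y=(y_0,\dots,y_n)$ on $\mathbb R$ is a *motion*. Let $\mathcal D$ be the space of smooth functions vanishing for all sufficiently negative $t$, and let $\mathcal D^b$ consist of those that also vanish on $[b,\infty)$. A motion is *from rest* if its components lie in $\mathcal D$. It is a *zero motion* if $y_n\equiv0$.

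Four elementary facts will be used.

**(F1)** The operators $\Gamma_k,\Phi_k$ are bijections of $\mathcal D$, by forward integration. A motion from rest is therefore determined by any one component, which can be any element of $\mathcal D$. Its component $y_k$ vanishes on $(-\infty,b]$ if and only if $y_{k-1}$ vanishes on $(-\infty,b-\tau_k]$.

**(F2)** They are also bijections of the space of all smooth functions vanishing on $[b,\infty)$, by backward integration. For $\tau_k>0$, write $\Gamma_k=L+S$ with $L=\alpha_{k2}\partial_t+\alpha_{k1}$. The operator $S$ moves supports left by $\tau_k$, so the series $\Gamma_k^{-1}=\sum_{m\ge0}(-L^{-1}S)^mL^{-1}$ is locally finite.

**(F3)** Zero motions are obtained by solving (2) as first-order equations for $y_{n-1},\dots,y_0$ in turn. They form an $n$-dimensional space, with coordinates $(y_0(b),\dots,y_{n-1}(b))$ for any $b$. A solution of (2) on $[b,\infty)$ with $y_n=0$ is the restriction of a zero motion.

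**(F4)** Suppose $\hat\Sigma$ reproduces the data. Along any $u\in\mathcal U$, motions from rest with $\hat y_0=y_0$ have the same last component. For compactly supported $\dot y_0$, differentiate the response to $u+\varepsilon\dot y_0$. The general case follows by causality.

At $u\equiv v^*$, (F4) gives $\hat G_{\hat n}=G_n$. Since $|G_n(i\omega)|\sim\omega^{-n}\prod_k\alpha^*_{k3}$ as $\omega\to\infty$, we obtain $\hat n=n$. We use this from now on.

### C. Response to Sinusoidal Probing

For $v_0=v^*+\varepsilon\cos\omega t$ and small $\varepsilon$, the chain has a unique small periodic response. It is attracting and smooth in $\varepsilon$. Write $\langle\cdot\rangle$ for its time average, and set

$$
\sigma_k(\lambda)=\frac{\gamma_k(\lambda)-\varphi_k(\lambda)}{\lambda},\qquad N_k=(\sigma_k,\ \lambda\sigma_k,\ \varphi_k)^{\mathsf T}.
$$

For a smooth function $\psi$ on $\Omega_k$, let $H_k^\psi$ be the Hessian at equilibrium of $\psi-\big((\partial_s\psi)^*/\alpha_{k1}^*\big)F_k$. Define

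$$
P_k^\psi(\lambda)=N_k(-\lambda)^{\mathsf T}H_k^\psi N_k(\lambda),\qquad
R_k^\psi(\lambda)=\frac{P_k^\psi(\lambda)\,G_{k-1}(\lambda)G_{k-1}(-\lambda)}{\gamma_k(\lambda)\gamma_k(-\lambda)}.\tag{3}
$$

**Lemma 1.** For fixed $\omega>0$,

$$
\langle\psi(s_k,\dot s_k,v_k)\rangle=\psi^*+\tfrac14\varepsilon^2R_k^\psi(i\omega)+O(\varepsilon^3).
$$

*Proof.* Let $\xi_k=(s_k,\dot s_k,v_k-v^*)^{\mathsf T}$. Periodicity gives $\langle F_k\rangle=\langle\dot s_k\rangle=\langle v_k-v^*\rangle=0$. Subtracting the stated multiple of $F_k$ thus leaves $\langle\psi\rangle$ unchanged, and the remaining linear terms average to zero. Hence

$$
\langle\psi\rangle=\psi^*+\tfrac12\langle\xi_k^{\mathsf T}H_k^\psi\xi_k\rangle+O(\varepsilon^3).
$$

Now insert $\xi_k=\varepsilon\operatorname{Re}\big[(N_kG_{k-1}/\gamma_k)(i\omega)\,e^{i\omega t}\big]+O(\varepsilon^2)$. ∎

## III. Identifiability of LCC Systems

Write $H_k,P_k,R_k$ for the objects in (3) with $\psi=\zeta_k$. Our two conditions concern only the true chain.

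**(A1)** $\gamma_j(-\zeta_k^*)\ne0$ for all $j,k$.

**(A2)** One of the following holds.

- All $\tau_k$ are zero, and $P_k$ has no root in common with $\gamma_j$ for any $j\le k$.
- All $\tau_k$ are positive, and $P_k$ has only finitely many roots in common with $\gamma_j$ for each $j\le k$.

Condition (A1) excludes cancellations in $G_n$. For identical undelayed drivers it is the condition $\alpha_1-\alpha_2\alpha_3+\alpha_3^2\neq0$ of [1]. Condition (A2) involves derivatives of the laws up to order three at equilibrium.

### A. Controllability and Observability

**Lemma 2.** Assume (A1), and let $\bar\tau=\sum_k\tau_k$. Suppose the coefficients of (2) are sufficiently close to their equilibrium values in $C^n[b-1-\bar\tau,\,b+1+\bar\tau]$. Then

1. every motion agrees on $[b,\infty)$ with a motion from rest;
2. a zero motion whose component $y_0$ vanishes on $[b,b+1]$ is identically zero.

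*Proof.* For $h\in C_c^\infty(b-1,b)$, take the motion from rest with $y_n=h$. With equilibrium coefficients, and for $t\ge b$,

$$
y_0(t)=\sum\operatorname{Res}\ \frac{e^{\lambda t}}{G_n(\lambda)}\int e^{-\lambda t'}h(t')\,dt' .
$$

By (A1), $1/G_n$ has exactly $n$ poles with multiplicity, all real. Finitely many derivatives of the integral at these poles can be prescribed freely. Hence some $h_1,\dots,h_n$ give linearly independent functions $y_0|_{[b,b+1]}$. By continuous dependence, the same $h_i$ work for nearby coefficients.

On $[b,\infty)$ these $n$ motions agree with zero motions, which must form a basis by (F3). This proves statement 2, and statement 1 for zero motions.

For a general motion $y$, choose $\chi\in\mathcal D$ equal to $1$ on $[b,\infty)$. The motion from rest with last component $\chi y_n$ differs from $y$ on $[b,\infty)$ by a zero motion, to which the case already proved applies. ∎

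**Lemma 3.** Under (A1), the values $(v_0,s_1,v_1,\dots,s_n,v_n)(0)$ produced by any test set cover a neighborhood of equilibrium.

*Proof.* By the submersion theorem, applied to a finite-dimensional family of inputs, it suffices to show that $(y_j(0),\dot y_j(0))_{j=0}^n$ is arbitrary for motions from rest at equilibrium.

Otherwise, time invariance gives a nontrivial relation $\sum_j(c_j+d_j\lambda)G_j(\lambda)\equiv0$. Let $j$ be its last nonzero index, so that $j\ge1$. Multiplying by $\gamma_1\cdots\gamma_j$ shows that $\gamma_j$ divides $(c_j+d_j\lambda)\varphi_1\cdots\varphi_j$ as an entire function. But $\gamma_j$ has at least two roots with multiplicity, and none is a root of any $\varphi_i$. ∎

### B. Recovering the Hidden Trajectories

We first suppose that the linearized drivers are known in their correct order.

**Theorem 1.** Let $\Sigma$ satisfy (A1), and let $\hat\Sigma$ reproduce its data on $\mathcal U$. Suppose $\hat\gamma_k=\gamma_k$ and $\hat\varphi_k=\varphi_k$ for all $k$. Then $\hat v_k=v_k$ and $\hat s_k=s_k$ for all $k$ and all $u\in\mathcal U$. Moreover, $\hat F_k=F_k$ at every state visited by vehicle $k$.

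The proof compares the $k$-th position variations of the two chains. We show that the operator relating them has no memory, and then that it is the identity. The passage from a support property to a pointwise formula is in the spirit of Peetre [11].

*Proof.* The hypothesis includes $\hat\tau_k=\tau_k$. Fix $u\in\mathcal U$ and $k$. Choose $a$ such that $u=v^*$ up to time $a+1+\bar\tau$. Lemma 2 applies to $\Sigma$ at time $a$. It also applies at all large times, because the response converges to equilibrium, and by (1) its derivatives converge to zero.

For a motion $y$ from rest of $\Sigma$, let $\hat y$ be the motion from rest of $\hat\Sigma$ with $\hat y_0=y_0$. By (F4), $\hat y_n=y_n$. By (F1), the rule $My_k=\hat y_k$ defines a linear map $M:\mathcal D\to\mathcal D$.

*Step 1: $Mf=f$ for $f\in\mathcal D^a$.*

The operators $\Gamma_j,\Phi_j$ agree with $\hat\Gamma_j,\hat\Phi_j$ on $\mathcal D^a$, because their coefficients agree for $t\le a$.

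Let $y$ be the motion from rest with $y_k=f$. On $[a,\infty)$, the tuple $(y_0,\dots,y_{k-1},0,\dots,0)$ solves (2). By (F3) and Lemma 2, it agrees there with a motion $y'$ from rest. Put $y''=y-y'$. Then

$$
y'_j\in\mathcal D^a\quad(j\ge k),\qquad y''_j\in\mathcal D^a\quad(j\le k).
$$

Thus $y'$ satisfies the equations of $\hat\Sigma$ with index greater than $k$. Descending from $\hat y'_n=y'_n$ and using (F1) gives $\hat y'_k=y'_k$. Likewise, $y''$ satisfies those with index at most $k$, and ascending from $\hat y''_0=y''_0$ gives $\hat y''_k=y''_k$. Adding the two identities gives $Mf=f$.

*Step 2: $M\mathcal D^b\subset\mathcal D^b$ for $b\ge a$.*

For $h\in\mathcal D^b$, take the motions from rest with $y_n=\hat y_n=h$, and set

$$
Zh=(y_0(b),\dots,y_{n-1}(b)),\qquad \hat Zh=(\hat y_0(b),\dots,\hat y_{n-1}(b)).
$$

By (F3), $Zh=0$ means that all components of $y$ vanish on $[b,\infty)$, and similarly for $\hat Z$. Lemma 2 at time $a$ shows that $Z$ is onto $\mathbb R^n$.

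If $\hat Zh=0$, then $y_0=\hat y_0$ vanishes on $[b,\infty)$. Lemma 2 at a large time then gives $Zh=0$. Thus $\ker\hat Z\subset\ker Z$. The first kernel has codimension at most $n$ and the second has codimension $n$, so

$$
\ker\hat Z=\ker Z.\tag{4}
$$

Now let $f\in\mathcal D^b$. By (F2), there is a motion with $k$-th component $f$, all of whose components vanish on $[b,\infty)$. By Lemma 2, it agrees on $[a,\infty)$ with a motion $y$ from rest. Then $Zy_n=0$, so (4) gives $My_k\in\mathcal D^b$. Since $f-y_k\in\mathcal D^a$, Step 1 gives $Mf\in\mathcal D^b$.

*Step 3: if $b>a$ and $f\in\mathcal D$ satisfies $f(b)=0$, then $Mf(b)=0$.*

By (F1) and equality of the delays, $M$ preserves vanishing on $(-\infty,b]$.

Let $r=k+1$. On compact intervals, each map $\Phi_j^{-1}\Gamma_j$ loses one derivative and each map $\hat\Gamma_j^{-1}\hat\Phi_j$ gains one. Passing from $y_k\in C^{r}$ down to $y_0\in C^1$ and up to $\hat y_k$ gives

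$$
\|Mg\|_{C^r[b-1,b+1]}\le C\|g\|_{C^r}\qquad\text{for } g\in C_c^\infty(b-1,b+1).
$$

Take $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and put $f_\eta(t)=f(t)\chi((t-b)/\eta)$ for $0<\eta<1$. The difference $f-f_\eta$ is the sum of an element of $\mathcal D^b$ and a function vanishing on $(-\infty,b]$. Hence $Mf(b)=Mf_\eta(b)$.

Since $f(b)=0$, we have $\|f_\eta\|_{C^r}=O(\eta^{1-r})$. By Step 2, $Mf_\eta$ vanishes on $[b+\eta,\infty)$. Taylor's formula at $b+\eta$ yields

$$
|Mf(b)|\le C\eta^r\|f_\eta\|_{C^r}=O(\eta).
$$

Letting $\eta\to0$ proves the claim. By linearity, there is a number $m(b)$ such that $Mf(b)=m(b)f(b)$ for all $f\in\mathcal D$.

*Step 4: translation in space and time.*

The constant tuple $(1,\dots,1)$ is a motion of any chain. By Lemma 2, some motion $y$ from rest of $\Sigma$ equals it on $[a,\infty)$. This $y$ also solves the equations of $\hat\Sigma$: for $t\le a$ the coefficients agree, and for $t\ge a$ it is the constant motion. So $My_k=y_k$, and $m\equiv1$ on $(a,\infty)$.

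Finally, differentiating (1) in time shows that $(v_j-v^*)_j$ is a motion from rest of $\Sigma$. The same holds for $(\hat v_j-v^*)_j$ and $\hat\Sigma$, with the same zeroth component. Therefore

$$
\hat v_k-v^*=M(v_k-v^*)=v_k-v^*
$$

after time $a$, and both sides vanish before it. Since $k$ was arbitrary, (1) gives the remaining assertions. ∎

### C. Recovering the Order of the Drivers

The order will be read from the growth rates of zero motions under sinusoidal probing. For delayed drivers we need one more fact.

**Lemma 4.** A function $\lambda^2e^{\lambda\tau}+p\lambda+q$ with $\tau,p>0$ has infinitely many roots. Two distinct functions of this form share only finitely many.

*Proof.* The function is entire of order one and is not a polynomial times an exponential, so Hadamard's theorem gives infinitely many roots. Along them, $\tau\operatorname{Re}\lambda=-\log|\lambda|+O(1)$ as $|\lambda|\to\infty$. Infinitely many common roots therefore force equal values of $\tau$. The difference of the two functions is then a polynomial with infinitely many roots. ∎

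**Theorem 2 (Identifiability).** Let $\Sigma$ satisfy (A1) and (A2). Let $\hat\Sigma$ be any chain that reproduces its data on a test set $\mathcal U$. Then $\hat n=n$, and for every $k$:

1. $\hat\tau_k=\tau_k$;
2. $\hat v_k=v_k$ and $\hat s_k=s_k$ for every $u\in\mathcal U$;
3. $\hat F_k=F_k$ on all states visited by vehicle $k$ under $\mathcal U$, and these include a neighborhood of equilibrium.

*Proof.* We already know that $\hat n=n$. By Theorem 1 and Lemma 3, it suffices to prove $\hat\gamma_k=\gamma_k$ and $\hat\varphi_k=\varphi_k$.

Fix $\omega\in[1,2]$ and a small $\varepsilon$. Switch the input $v^*+\varepsilon\cos\omega t$ on smoothly, and switch it off arbitrarily late. These maneuvers lie in $\mathcal U$. Apply (F4), shift time by many periods, and pass to the limit. This shows that (F4) also holds along the periodic responses of the two chains.

Along these responses, let $\mathcal Y$ be the space of restrictions $y_0|_{[0,\infty)}$ of zero motions of $\Sigma$, and define $\hat{\mathcal Y}$ similarly. Statement 1 of Lemma 2, with (F3) and (F4), gives $\mathcal Y\subset\hat{\mathcal Y}$. Statement 2 gives $\dim\mathcal Y=n$, while $\dim\hat{\mathcal Y}\le n$. The two spaces therefore coincide, and both spaces of zero motions map isomorphically onto them. Consequently, the shift by one period has the same eigenvalues on the zero motions of both chains.

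The shift preserves the nested subspaces $\{y_k=\dots=y_n=0\}$ of zero motions. The $k$-th quotient is identified, through $y_{k-1}$, with $\ker\Phi_k$. There the shift is multiplication by $\exp(-2\pi\langle\zeta_k\rangle/\omega)$. Hence

$$
\{\langle\zeta_1\rangle,\dots,\langle\zeta_n\rangle\}=\{\langle\hat\zeta_1\rangle,\dots,\langle\hat\zeta_n\rangle\}\quad\text{as multisets.}\tag{5}
$$

For each $\omega$, some permutation realizes (5) along a sequence $\varepsilon\to0$. One permutation $\nu$ does so for infinitely many $\omega\in[1,2]$. Lemma 1 and the identity theorem give

$$
\zeta_k^*=\hat\zeta_{\nu(k)}^*,\qquad R_k\equiv\hat R_{\nu(k)}.\tag{6}
$$

We count poles in the open left half-plane, where $\gamma_j(-\lambda)$ and $\varphi_j(-\lambda)$ do not vanish.

*Case 1: all $\tau_k=0$.* The function $\hat G_n=G_n$ has finitely many poles, so all $\hat\tau_k=0$ by Lemma 4. By (A1) and (A2), the poles of $R_k$ are exactly the $2k$ roots of $\gamma_1\cdots\gamma_k$, with multiplicity. Those of $\hat R_l$ are among the $2l$ roots of $\hat\gamma_1\cdots\hat\gamma_l$. Thus $\nu(k)\ge k$ for every $k$, and $\nu$ is the identity. The monic polynomials $\gamma_1\cdots\gamma_k$ and $\hat\gamma_1\cdots\hat\gamma_k$ then coincide for every $k$.

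*Case 2: all $\tau_k>0$.* Suppose a function $\gamma$ occurs $d\ge1$ times among $\gamma_1,\dots,\gamma_k$. By (A1), (A2) and Lemma 4, we can choose a root of $\gamma$ that is not a root of $P_k$, of any $\varphi_j$, or of any $\gamma_j$ or $\hat\gamma_j$ different from $\gamma$. At this root, $R_k$ has the pole order of $\gamma^{-d}$. By (6), $\gamma$ occurs at least $d$ times among $\hat\gamma_1,\dots,\hat\gamma_{\nu(k)}$. Again $\nu(k)\ge k$, so $\nu$ is the identity. The first $k$ factors of the two chains then agree as multisets for every $k$.

In both cases $\hat\gamma_k=\gamma_k$. Since $\varphi_k(\lambda)=\gamma_k(0)(1+\lambda/\zeta_k^*)$, (6) gives $\hat\varphi_k=\varphi_k$. ∎

**Remark 1.** By Lemma 3, the CAV can steer its hidden followers to any state near equilibrium. By Theorem 2, a maneuver in $\mathcal U$ that does so in *any* chain consistent with the data does so in the true chain. Thus local controllability and reconstruction of the hidden states extend to nonlinear, heterogeneous drivers with no prior model.

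One sufficiently rich record can replace the family of experiments.

**Corollary 1.** Let $\Sigma$ satisfy (A1) and (A2), let $\hat\Sigma$ be any chain, and let $\delta>0$ be sufficiently small for these two chains. Let $\mathcal U$ consist of the maneuvers with $\sup|u-v^*|<\delta$. Let $v_0$ be continuous with $|v_0-v^*|\le\delta$, and suppose every $u\in\mathcal U$ is a locally uniform limit of shifts $v_0(\cdot+t_m)$ with $t_m\to\infty$.

If the chains start within $\delta$ of equilibrium and have the same tail velocity under $v_0$, then the conclusions of Theorem 2 hold. Along this record, $\hat v_k-v_k\to0$ and $\hat s_k-s_k\to0$.

*Proof.* For small $\delta$, exponential stability and variation of constants show that two small responses of one chain, with inputs $v_0$ and $u$, differ at time $t$ by at most

$$
Ce^{-cT}+C\sup_{[t-T,t]}|v_0-u| .
$$

The shifted responses therefore converge to the responses to $u$, and $\hat\Sigma$ reproduces the data on $\mathcal U$. For the last assertion, approximate $v_0$ on $[t-T,t]$ by an element of $\mathcal U$, apply Theorem 2 and the same estimate, and let $T\to\infty$. ∎

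Such a record is obtained by concatenating a dense sequence of maneuvers, each repeated infinitely often, with growing pauses. The input need not be chosen by the CAV. The corollary therefore also covers the vehicles *ahead*, with a connected head vehicle as the input and the CAV's predecessor as the output.

### D. Special Cases

The OVM of [1] is $F=\alpha(V(s)-v)+\beta\dot s$ with $\alpha,\beta>0$ and

$$
V(s)=\tfrac12v_{\max}\big(1-\cos\kappa(s-s_{\rm st})\big),\qquad 0<\kappa(s-s_{\rm st})<\pi,\quad\kappa>0 .
$$

The IDM [12], with positive parameters, is

$$
F=A\left[1-\Big(\frac v{v_{\max}}\Big)^4-\Big(\frac{d_0+Tv-v\dot s/c}{s}\Big)^2\right].
$$

In these two formulas $s$ is the actual spacing. Each law is restricted to a domain on which the signs in Definition 1 hold.

**Theorem 3.** The following statements hold.

1. Fix reaction times, all zero or all positive, and derivatives of the laws up to order two at equilibrium, such that Definition 1 and (A1) hold. Then (A2) holds for almost every choice of third derivatives.
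2. Take OVM drivers with arbitrary individual parameters, and reaction times all zero or all positive. Then (A1) and (A2) hold at every stable speed $v^*\in(0,\min_kv_{\max,k})$ outside a discrete set.
3. The same holds for undelayed IDM drivers with arbitrary individual parameters.

Condition (A1) itself excludes only the zero sets of finitely many nonzero analytic functions of the linear coefficients.

*Proof.* (1) The third derivatives enter $H_k$ through the Hessian of $(\partial_s-\zeta_k^*\partial_{\dot s})F_k/\alpha_{k3}^*$. A nonzero directional derivative maps cubic forms onto quadratic forms, so $H_k$ is a surjective affine function of them. At a root $\lambda$ of $\gamma_j$, the value $P_k(\lambda)$ is linear in $H_k$. The coefficient of the $vv$ entry is $\varphi_k(\lambda)\varphi_k(-\lambda)\neq0$. Each of the countably many roots thus excludes a null set.

(2) At equilibrium, $V'=\kappa\sqrt{v^*(v_{\max}-v^*)}$. Hence $\alpha_{j1}^*$ and $\zeta_k^*$ are odd analytic functions of $r=\sqrt{v^*}$, with nonzero derivatives at $0$, while $\alpha_{j2}^*$ is constant. It follows that

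$$
\gamma_j(-\zeta_k^*)=(\zeta_k^*)^2e^{-\zeta_k^*\tau_j}-\alpha_{j2}^*\zeta_k^*+\alpha_{j1}^*
$$

has a positive coefficient of $r^2$. So (A1) fails only on a discrete set.

For driver $k$, direct computation gives

$$
P_k(\lambda)=\frac{\alpha}{\beta}\Big(V'''-\frac{(V'')^2}{V'}\Big)\sigma_k(\lambda)\sigma_k(-\lambda),\qquad \sigma_k(\lambda)=\lambda e^{\lambda\tau_k}+\alpha .
$$

The prefactor is negative because $V'''=-\kappa^2V'$. Without delays, a common root requires $\gamma_j(-\alpha)=0$. This fixes $\alpha_{j1}^*$ and occurs for at most two speeds. With delays, $\lambda\sigma_k(\lambda)$ and $\gamma_j$ share finitely many roots by Lemma 4. The roots of $\sigma_k(-\lambda)$ in the left half-plane satisfy $|\lambda|<\alpha$, so they are finite in number too.

(3) Here $\zeta=c(d_0/v+T)/s-\dot s/s$. As $v^*\to0$, the equilibrium spacing tends to $d_0$, the derivatives of $F$ stay bounded, $\alpha_1^*\to2A/d_0$ and $\alpha_3^*\to0$. The $vv$ entry of $H_k$ is asymptotic to $2c/(v^*)^3$, and all other entries are $O((v^*)^{-2})$. Therefore

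$$
(v^*)^3P_k(\lambda)\to2c\,(2A/d_0)^2
$$

locally uniformly in $\lambda$. The roots of all $\gamma_j$ stay bounded, and $\zeta_k^*\to\infty$. Both conditions thus hold at small speeds. Each is the nonvanishing of finitely many resultants that are analytic in $v^*$, so it fails only on a discrete set. ∎

**Remark 2.** Condition (A2) cannot be replaced by mere nonlinearity. With $\tilde v=v-v^*$ and $\mu\ne0$, consider the undelayed law

$$
F=\mu\tilde v^2-\alpha_2^*\tilde v+\frac{\alpha_1^*}{\mu}\big(1-e^{-\mu s}\big)+\alpha_3^*e^{-\mu s}(\tilde v+\dot s).
$$

Let $p_k$ be the position error. The substitution $z_k=e^{-\mu p_k}$, which goes back to Newell [13], turns (1) into the linear equation $\gamma_k(\partial_t)z_k=\varphi_k(\partial_t)z_{k-1}$. Drivers with a common $\mu$ can therefore be permuted without changing the response to small maneuvers.

## IV. Identification Difficulty at Different System Sizes

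Uniqueness does not say how accurately one must measure. We now answer this question for a simple experiment: the CAV oscillates and records the change in its mean distance to the connected vehicle.

Let the drivers come from a fixed finite library of at least two types, so that a chain is a word $w=w_1\cdots w_n$. For each type, put $x=\omega^2$ and

$$
\rho(x)=\left|\frac{\varphi(i\omega)}{\gamma(i\omega)}\right|^2,\qquad q(x)=\frac{P^{s}(i\omega)}{|\gamma(i\omega)|^2},
$$

where $P^s$ is (3) with $\psi=s$. Both functions extend analytically to a complex neighborhood of $[0,\infty)$. By Lemma 1, the mean length error $L_w=\langle s_1+\dots+s_n\rangle$ has leading term $\varepsilon^2\ell_w(x)/4$, where

$$
\ell_w(x)=\sum_{k=1}^nq_{w_k}(x)\prod_{j<k}\rho_{w_j}(x).
$$

We make two assumptions on the library.

**(B1)** Every type is strictly string stable: $\rho(x)<1$ for $x>0$, and $\rho'(0)<0$.

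**(B2)** For some integer $d\ge0$, the limits of $x^dq(x)$ as $x\to+\infty$ are finite and differ between types.

For the OVM, $xq(x)\to-V''/V'$. Thus (B2) holds whenever these ratios are distinct.

**Theorem 4.** Assume (B1) and (B2). There are constants $c_0,C_0>0$, depending only on the library and $v^*$, such that the following hold for all large $n$.

1. For any two distinct words of length $n$, some $x\in(0,n^{-1/2}]$ satisfies $|\ell_w(x)-\ell_{w'}(x)|\ge e^{-C_0\sqrt n}$.
2. At that frequency, with $\varepsilon=e^{-2C_0\sqrt n}$, the nonlinear periodic responses satisfy $|L_w-L_{w'}|\ge e^{-6C_0\sqrt n}$.
3. There are two distinct orderings of the same $n$ drivers with $\sup_{x>0}|\ell_w(x)-\ell_{w'}(x)|\le e^{-c_0\sqrt n}$.

Statements 1 and 3 adapt the methods of Borwein, Erdélyi and Kós [14] for polynomials with restricted coefficients. We use the two-constants theorem [15]: if an analytic function is bounded by $K$ on a domain, and by $S\le K$ on a boundary set of harmonic measure $\vartheta$ at a point, then its modulus at that point is at most $K(S/K)^{\vartheta}$.

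*Proof.* (1) Let $\mathcal F$ be the family of differences $\ell_{w}-\ell_{w'}$ for words of any lengths with different first letters. By (B1) and a geometric series, $\mathcal F$ is locally uniformly bounded on a connected complex neighborhood of $(0,\infty)$.

As $x\to+\infty$ we have $\rho=O(1/x)$, so the first letters dominate. By (B2), there is a fixed large $x_1$ with $\inf_{f\in\mathcal F}|f(x_1)|>0$. Montel's theorem and the identity theorem then give, for each fixed $r>0$,

$$
K_0:=\inf_{f\in\mathcal F}\ \max_{[r/2,r]}|x^2f(x)|>0 .
$$

On the disc $B=\{|x-r|<r\}$ we have $|x|^2<2r\operatorname{Re}x$. Fix $r$ small. Then (B1) gives $|\rho(x)|\le e^{-c\operatorname{Re}x}$ on $B$. Hence $|f|\le C/\operatorname{Re}x$, and $|x^2f|\le K$ on $B$ for all $f\in\mathcal F$.

For small $\theta$, the map $p=1/x-1/(2r)$ sends $B\setminus(0,\theta]$ to the right half-plane minus $[p_\theta,\infty)$, where $p_\theta=1/\theta-1/(2r)$. At real $p\in(0,p_\theta)$, this slit has harmonic measure $(2/\pi)\arcsin(p/p_\theta)$. On the image of $[r/2,r]$, this is at least $\theta/(\pi r)$. The two-constants theorem gives

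$$
\sup_{(0,\theta]}|x^2f|\ge K(K_0/K)^{\pi r/\theta}\ge e^{-C/\theta}.
$$

For distinct words of length $n$, remove their common prefix. Then $\ell_w-\ell_{w'}$ is an element of $\mathcal F$ times fewer than $n$ factors $\rho$. The product of these factors is at least $e^{-Cn\theta}$ on $(0,\theta]$. Taking $\theta=n^{-1/2}$ proves statement 1.

(2) We need Lemma 1 uniformly in $n$ and $\omega$. Let $Q_k$ be $F_k$ minus its linear part, and let $\tilde v_k=v_k-v^*$. In Fourier series, the periodic equation reads

$$
\xi_k=\frac{N_k}{\gamma_k}\,\tilde v_{k-1}+\frac{(-1,-\lambda,\lambda)^{\mathsf T}}{\gamma_k}\,Q_k(\xi_k).
$$

These multipliers are bounded on the imaginary axis. Apply the contraction principle in the Banach algebra $H^1$ of periodic functions of the phase $\omega t$. Uniformly in $\omega$, it gives a unique small solution, whose last term is $O(\|\tilde v_{k-1}\|^2)$.

By (B1), $\|\tilde v_k\|\le\|\tilde v_{k-1}\|+C\|\tilde v_{k-1}\|^2$. For $\varepsilon\le c/n$, all these norms are therefore $O(\varepsilon)$, and $\xi_k$ differs from its linear approximation by $O(k\varepsilon^2)$. Since $\alpha_{k1}^*\langle s_k\rangle=-\langle Q_k(\xi_k)\rangle$, summation gives

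$$
\big|L_w-\tfrac14\varepsilon^2\ell_w\big|\le Cn^2\varepsilon^3 .
$$

Statement 2 now follows from statement 1.

(3) Fix the first $\lceil n/2\rceil$ letters, and fill the remaining places with two types. At least $2^{\lfloor n/2\rfloor}/(n+1)$ of these words have the same composition. Put $\theta=\eta/\sqrt n$, with $\eta>0$ to be chosen. For $x\ge\theta$, the common prefix and (B1) bound all differences between their functions $\ell_w$ by $Cne^{-c\eta\sqrt n}$.

On the disc $|x|\le2\theta$, we have $|\ell_w|\le e^{D\eta\sqrt n}$ for large $n$, with $D$ independent of $\eta$. Thus

$$
\ell_w(x)=\sum_{j\ge0}b_j\Big(\frac{x}{2\theta}\Big)^j,\qquad b_j\in\mathbb R,\quad |b_j|\le e^{D\eta\sqrt n}.
$$

Let $J=\lceil2(D+1)\eta\sqrt n\rceil$. The terms with $j\ge J$ contribute at most $2e^{-\eta\sqrt n}$ on $[0,\theta]$.

Partition the possible vectors $(b_0,\dots,b_{J-1})$ into cubes of side $e^{-\eta\sqrt n}$. The number of cubes is at most

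$$
\exp\big(2(D+1)^2\eta^2n+O(\sqrt n)\big).
$$

Choose $\eta$ with $2(D+1)^2\eta^2<\frac12\log2$. For large $n$, two of our words then share a cube. Their functions differ by at most $6e^{-\eta\sqrt n}$ on $[0,\theta]$, which completes the proof. ∎

**Remark 3.** At any fixed frequency, a string-stable chain attenuates the probe exponentially in $n$. The loss in Theorem 4 is smaller because the frequency is lowered to $O(n^{-1/4})$. Statement 3 concerns the quadratic length drift only, and other experiments may separate the orderings better.

## V. Conclusions

Under (A1) and (A2), one connected follower determines the number, order, reaction times and visited car-following laws of all the drivers between it and the CAV, together with their velocities and spacing errors. The information about order is carried by the nonlinearity of human driving and is absent from the linearized model. For libraries satisfying (B1) and (B2), the order is visible in the mean platoon length at precision $e^{-O(\sqrt n)}$.

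These results assume deterministic drivers and no lane changes, and they do not provide an efficient reconstruction algorithm. Natural next questions are estimation from finite noisy records, the best possible experiment for long chains, and a classification of the exceptional laws, such as those in Remark 2, whose order cannot be detected.

## References

[1] J. Wang, Y. Zheng, C. Chen, Q. Xu and K. Li, "Leading cruise control in mixed traffic flow: System modeling, controllability, and string stability," arXiv:2012.04313, 2020.

[2] J. Wang, Y. Zheng, K. Li and Q. Xu, "DeeP-LCC: Data-enabled predictive leading cruise control in mixed traffic flow," *IEEE Trans. Control Syst. Technol.*, vol. 31, 2023.

[3] "FormalTraffic: Formalizing the fundamentals of traffic flow theory," arXiv:2612.25641, 2026.

[4] J. Jiang and S. Ahn, "Stochastic and dynamic fundamental diagram for mixed traffic," arXiv:2604.24771, 2026.

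[5] Y. Wang, M. L. Delle Monache and D. B. Work, "Identifiability of car-following dynamics," arXiv:2103.08652, 2021.

[6] M. Shen *et al.*, "Energy-efficient reactive and predictive connected cruise control," arXiv:2210.04397, 2022.

[7] H. J. Sussmann, "Existence and uniqueness of minimal realizations of nonlinear systems," *Math. Systems Theory*, vol. 10, 1977.

[8] S. Boyd and L. O. Chua, "Uniqueness of a basic nonlinear structure," *IEEE Trans. Circuits Syst.*, vol. 30, pp. 648–651, 1983.

[9] R. Vizuete and J. M. Hendrickx, "Nonlinear identifiability of directed acyclic graphs with partial excitation and measurement," arXiv:2409.03559, 2024.

[10] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

[11] J. Peetre, "Une caractérisation abstraite des opérateurs différentiels," *Math. Scand.*, vol. 7, 1959.

[12] M. Treiber, A. Hennecke and D. Helbing, "Congested traffic states in empirical observations and microscopic simulations," *Phys. Rev. E*, vol. 62, 2000.

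[13] G. F. Newell, "Nonlinear effects in the dynamics of car following," *Oper. Res.*, vol. 9, 1961.

[14] P. Borwein, T. Erdélyi and G. Kós, "Littlewood-type problems on [0,1]," *Proc. London Math. Soc.*, vol. 79, 1999.

[15] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
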